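# Sweeping with Factorwise Oracles Takes a Worst-Case Number of Passes Linear in the Factor Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-decomposed training of a Structural SVM replaces the structured oracle by a Factorwise Maximization Oracle (FMO), whose cost can be sublinear in the factor domain. We show that, in the worst case, this saving is lost by every randomized algorithm that sees factor features only through FMOs and sweeps over the factors or samples them uniformly.

There are sequence-labeling problems with $K$ labels and sentences of length three that one Viterbi pass solves exactly, and on which every such algorithm needs $\Omega(K^2)$ passes. Their size and inverse accuracy are $K^{O(\log K)}$. For each fixed arity $r$ the bound becomes $\Omega(K^r)$ on tree-structured factor graphs, which matches reading the factor tables one cell at a time. For each fixed $\eta>0$, pairwise trees of polynomial size need $\Omega(K^{2-\eta})$ passes. On pairwise graphs with cycles and of size $K^{O(\log K)}$, a bound of $\Omega(K^2/\log^3K)$ holds even for a model with a single weight.

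## 1 Introduction

In many structured prediction tasks each output variable ranges over thousands of labels. With $K$ labels a bigram factor has $K^2$ cells, and a training method built on loss-augmented inference, such as Block-Coordinate Frank-Wolfe [7], pays for all of them whenever it visits an example.

One remedy is to optimize messages together with the parameters, so that only single factors are ever maximized. Meshi et al. [9] do this with soft consistency constraints. Yen et al. [10] introduce the Greedy Direction Method of Multiplier (GDMM), state a bound of $\omega\log(1/\epsilon)$ passes of FMOs, and implement the FMO in time sublinear in the factor domain. The method was carried over to MAP inference in [5]. Gidel et al. [4] found a gap in these analyses and proved an eventual linear rate over polytopes. In all these linear rates the constant depends on the geometry of the instance. This leaves open whether a better method could guarantee, say, $K\,\mathrm{polylog}(n/\epsilon)$ passes on $n$ examples whenever the problem is easy for the structured oracle.

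Existing results do not decide this question. Lower bounds for linear optimization oracles [6, 8] rest on dense optima, and they slow down the structured oracle equally. Dong et al. [3] minimize a sum of convex functions with a number of calls per component that is, on average, nearly linear in the dimension of the component. Their method, however, chooses adaptively which component to call.

The closest technique to ours is *hidden-pointer chasing*, due to Assadi, Chen and Khanna [1] and extended to many layers in [2]. There each pointer is the solution of a set-intersection problem, and we borrow this device. The bounds of [1, 2] hold for general communication protocols, but their embedding into a flow problem uses exponential capacities. Such an embedding spends a number of bits of precision proportional to the number of pointers. At $K$ calls per pointer, it cannot exclude a guarantee of $K\log(1/\epsilon)$ passes.

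We make two contributions. The first is an embedding of polynomially many hidden pointers into a Structural SVM with only $O(\log^2K)$ bits of precision. Wrong pointers receive weakened signals, and a random wiring keeps these signals apart until they vanish. The second is a lower bound for the resulting network. The network is wide enough for an algorithm to pursue many candidate paths in parallel, and we show by an entropy argument that this gains only a logarithmic number of layers. Together these determine the worst-case number of passes up to a constant factor, for every fixed arity.

## 2 Problem Formulation

Every output variable takes a label in $\{0,1,\dots,k\}$, and $K=k+1$. Given examples $(x_s,\bar y_s)_{s=1}^n$, the training objective is

$$P(w)=\frac12\|w\|^2+C\sum_{s=1}^n\max_y\Big[\delta_H(y,\bar y_s)+\langle w,\phi(x_s,y)-\phi(x_s,\bar y_s)\rangle\Big],\tag{1}$$

where $\delta_H$ is the Hamming distance and $\phi(x,y)=\sum_f\phi_f(y_f)$ is a sum over factors. We call the bracket the *value* of $y$. The *structured oracle* returns a labeling of largest value for one example. On graphs with cycles the maximum is taken over the local polytope, as in [10].

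An FMO call names a factor $f$, a vector $w$ and offsets $\xi:\mathcal Y_f\to\mathbb R$. It returns

$$y_f^*\in\arg\max_{y_f\in\mathcal Y_f}\ \langle w,\phi_f(y_f)\rangle+\xi(y_f)\tag{2}$$

together with $\phi_f(y_f^*)$. Ties are broken in a fixed order. The offsets are arbitrary, so (2) includes the message-augmented and the subsampled FMOs of [10].

An algorithm knows the graphs, the ground truth and all unigram features. It learns the remaining features only through (2). Its computation, memory and use of randomness are unrestricted.

**Schedules.** A *sweeping algorithm* works in *passes* of one of two kinds. Either each pass calls every factor at most once, in an order that may be chosen adaptively, or each pass calls $|\mathcal F|$ factors drawn independently and uniformly from the set $\mathcal F$ of all factors. These cover the two versions of GDMM for large factor domains (Algorithms 2 and 4 of [10]). We also consider *rounds of budget $B$*, in which every factor may be called $B$ times with arbitrary interleaving.

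Suitable offsets make (2) return any chosen cell. Thus $\max_f|\mathcal Y_f|$ passes of the first kind always suffice to solve (1) exactly.

## 3 Lower Bounds for Dual-Decomposed Learning

Fix an arity $r=q+1\ge2$ and a number of branches $h\ge2$. Throughout, $k$ exceeds an absolute constant and

$$qh\le k^{1/10}.\tag{3}$$

The case $q=1$, $h=2$ gives chains of length three and contains all the ideas. Set

$$R=[k]^q,\qquad M=k^q,\qquad L=M^2,\qquad \tau=\frac1{8L},\qquad \kappa=1-\frac{h-1}{hq^2},$$

$$c=\Big\lceil\frac{\ln(8L)}{\ln(1/\kappa)}\Big\rceil,\qquad W=(LM)^c,\qquad N=100LW^2 .$$

We always have $\ln(1/\kappa)\ge1/(2q^2)$, and $\kappa=1/h$ when $q=1$. Therefore

$$\ln N=O(q^4\ln^2k),\qquad\text{and}\qquad \ln N=O(\ln^2k/\ln h)\ \text{ if }q=1.\tag{4}$$

### 3.1 A Network of Hidden Pointers

The network has $L$ layers of *gadgets* $(\ell,g)$, with $\ell\in[L]$ and $g\in\mathbb Z_N$. Each gadget has *rows* and *columns* indexed by $R$. It hides a permutation $\pi:R\to R$ and a coloring $\chi:R\times[q]\times[k]\to[h]$.

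**Wires.** The wire $(\ell,g,j)$ leaves gadget $(\ell,g)$ at column $j$. If $\ell<L$, it enters gadget $(\ell+1,g+z_{\ell,j})$ at row $j$, where the shifts $z_{\ell,j}\in\mathbb Z_N$ are public. This is a bijection between the columns of one layer and the rows of the next. One further *source wire* enters gadget $(1,0)$ at row $(1,\dots,1)$.

The *true path* starts at $(g_1,i_1)=(0,(1,\dots,1))$ and continues by

$$i_{\ell+1}=\pi_{\ell,g_\ell}(i_\ell),\qquad g_{\ell+1}=g_\ell+z_{\ell,i_{\ell+1}}.$$

Its *last wire* is $(L,g_L,i_{L+1})$.

**Tables.** A gadget has one table for each $(p,t)\in[q]\times[h]$, with cells $(y,a)\in\{0,\dots,k\}^q\times\{0,\dots,k\}$. A cell is *open* if $a\ge1$ and at least one of the following holds:

$$y\text{ has a zero coordinate},\qquad \pi(y)_p=a,\qquad \chi(y,p,a)=t.$$

Every other cell except $(\mathbf 0,0)$ is *closed*. So for $i\in R$, the digit $\pi(i)_p$ is the only $a$ such that $(i,a)$ is open in all $h$ tables with index $p$.

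### 3.2 Realization as a Structural SVM

The unigram weights are $v_0$ and $v(\ell,g,p,a)$ for $p\in[q]$, $a\in[k]$. There are $d=qkLN+1$ of them. All tables share one more weight, which we write as $\sqrt C\beta$, where

$$C=2(hq+2)M(L+1)d .$$

The *signal* of wire $(\ell,g,j)$ is $\frac1q\sum_pv(\ell,g,p,j_p)$, and the signal of the source wire is $v_0$. Let $x(\ell,g,p,a)$ be the sum of the signals that enter $(\ell,g)$ at rows $i$ with $i_p=a$. All of these are public linear functions of $w$.

**Examples.** There is one example for each $(\ell,g,p)$. It has a center variable $a$ and $h$ branches $y^1,\dots,y^h$ of $q$ variables each. The ground truth is all zeros. The features are defined by the following scores.

- The label $0$ has unigram score $0$.
- A center label $a\ge1$ has unigram score $-v(\ell,g,p,a)$.
- A label $a'\ge1$ at position $p'$ of a branch has unigram score $x(\ell,g,p',a')/(hq)$.
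- The factor on $(y^t,a)$ has score $-\beta$ times the cost of that cell in table $(p,t)$.

The cell $(\mathbf 0,0)$ costs $0$ and a closed cell costs $hq+2$. An open cell $(y,a)$ costs $\|y\|_0\big(1+\frac\tau{hq}\big)+\frac1h$.

At $\beta=1$ the costs cancel the Hamming loss. A labeling whose cells are all open then has value

$$\frac1{hq}\sum_{t,p':\ y^t_{p'}\ne0}\big(x(\ell,g,p',y^t_{p'})-\tau\big)\ -\ v(\ell,g,p,a).\tag{5}$$

We add two public examples on the same graph, in which all cells other than $(\mathbf 0,0)$ and $(\mathbf 0,1)$ are closed. In the *anchor*, $(\mathbf 0,1)$ costs $1/h$ and all unigram scores vanish. In the *source example*, $(\mathbf 0,1)$ costs $0$ and the only unigram score is $-v_0$, for center label $1$. The labeling with zero branches and center $1$ has value $1-\beta$ in the anchor and $1-v_0$ in the source example.

In total $n=qLN+2$. Every factor graph is a tree, and every factor's feature vectors have norm at most $K^{r-2}$.

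**The intended solution.** Define $w^*$ by $\beta=v_0=1$ and then layer by layer: $v^*(\ell,g,p,a)$ is the largest value of the first term of (5) over all-open labelings with center $a$. This is nonnegative, because the branches may all be zero.

A wire is *live* if its signal under $w^*$ is positive. An instance is *dispersed* if no gadget receives two live wires. Let $\mathcal H(K,r,h)$ be the family of dispersed instances.

### 3.3 Pass Complexity

Let $T=\lfloor M/40\rfloor$ and $B=\lfloor k/(150qh^2)\rfloor$.

**Theorem 1** (Trees). *Assume (3) and let $\epsilon=1/(25r^2)$. The family $\mathcal H(K,r,h)$ is nonempty. It has $n,d,C\le K^{O(r^4\log K)}$, and $n,d,C\le K^{O(\log K/\log h)}$ when $r=2$. On this family:*

*(a) The minimizer of (1) is $w^*$. It can be computed exactly with one structured call per example, made in layer order. It can also be computed with at most $K$ FMO calls per factor.*

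*(b) Every algorithm that uses $T$ rounds of budget $B$ has, on some instance, probability at most $1/7$ of returning $\hat w$ with $\frac12\|\hat w-w^*\|^2\le\epsilon$. The same holds for $P(\hat w)-P(w^*)\le\epsilon$.*

*(c) Every sweeping algorithm that meets either criterion with probability at least $2/3$ on all instances needs $\Omega\big(K^r/(rh^2)\big)$ passes.*

For $h=2$ and fixed $r$, the bound is $\Omega(|\mathcal Y_f|)$, which matches reading the tables. On chains, even constant-time FMOs therefore cost $\Omega(K^2)$ per factor in total. This is the cost of the single Viterbi pass that solves the problem. For a fixed small $\eta>0$, taking $r=2$ and $h=\lceil K^{\eta/2}\rceil$ gives star graphs, total size $K^{O(1/\eta)}$, and $\Omega(K^{2-\eta})$ passes.

**Corollary 1.** *Fix $\gamma\ge1$. Suppose a sweeping algorithm reaches suboptimality $\epsilon$ with probability at least $2/3$ within $\omega(K)\log^\gamma(ndC/\epsilon)$ passes on the chain problems $\mathcal H(K,2,2)$. Then $\omega(K)=\Omega(K^2/\log^{2\gamma}K)$.*

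The bound also applies to the sum $\Delta_p+\Delta_d$ of primal and dual gaps used in [10]. The augmented Lagrangian there is $\frac12\|w(\alpha)\|^2$ plus a convex function. Comparing its minimizer with the current iterate and with an optimal $\alpha$ gives $\|w(\alpha)-w^*\|^2\le4(\Delta_p+\Delta_d)$.

In Theorem 1 the gadgets communicate through shared weights. When cycles are allowed, messages alone create the same obstacle.

**Theorem 2** (Graphs with cycles). *Let $2\le h\le k^{1/10}$. There are families of pairwise models with $K^{O(\log K/\log h)}$ factors on which the following hold for sweeping algorithms with success probability at least $2/3$.*

*(a) Inference. The models have $K$ labels and costs in $\{0,1\}$. The LP relaxation has a unique optimum, which is integral and can be found with at most $K$ FMO calls per factor. Finding a point of the local polytope whose cost is within $1/40$ of optimal takes $\Omega(K^2/h^2)$ passes.*

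*(b) Training. The problems have $K+1$ labels, one example, and one weight shared by all factors. Reaching a suboptimality $\epsilon=K^{-O(\log K/\log h)}$ takes $\Omega\big(K^2/(h^2\log^3K)\big)$ passes.*

## 4 Scope

The hard factors have input-dependent features, as the general formulation of [10] permits. The theorems say nothing about a bigram table that is itself the parameter vector, since the oracle then hides no information. The restriction on schedules is necessary, by Theorem 1(a): $K$ calls per factor suffice when they can be made in bursts. We do not know whether $\Omega(K^2)$ passes are needed on chain problems of polynomial size.

## Appendix A: Structure of the Optimum

Write $\kappa'=1-\frac{h-1}{hq}$, so that $\kappa=(q-1+\kappa')/q$.

**Lemma 1** (One gadget). *If no live wire enters a gadget, its weights in $w^*$ are zero. If exactly one enters, at row $i$ with signal $u$, then*

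$$v^*(\ell,g,p,a)=\begin{cases}(u-\tau)_+&\text{if }a=\pi(i)_p,\\ \kappa'(u-\tau)_+&\text{otherwise.}\end{cases}$$

*Hence the wire at column $\pi(i)$ has signal $(u-\tau)_+$, and every other outgoing wire has signal at most $\kappa(u-\tau)_+$.*

*Proof.* The first claim is immediate from (5). For the second, a branch variable contributes $(u-\tau)/(hq)$ if it agrees with $i$, zero if its label is $0$, and a negative amount otherwise. If $a=\pi(i)_p$, all $hq$ variables can agree with $i$. If not, $(i,a)$ is open in exactly one table. Each of the other $h-1$ branches must then disagree with $i$ somewhere, and setting one of its variables to $0$ suffices. Averaging over $p$ gives the signals. ∎

A *random instance* has all permutations, colors and shifts uniform and independent.

**Lemma 2** (Dispersal). *A random instance is dispersed with probability at least $199/200$.*

*Proof.* Fix the permutations and colors, and reveal the shifts layer by layer. Suppose that no gadget in layers $1,\dots,\ell$ receives two live wires. This event, and the set of live wires leaving layer $\ell$, do not depend on the shifts $z_{\ell,\cdot}$.

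Each of these live wires has a unique chain of live ancestors. Call a step of the chain a *deviation* if it enters a gadget at row $i$ and leaves at a column other than $\pi(i)$. By Lemma 1, a wire reached after $c$ deviations has signal at most $\kappa^c\le\tau$, so it has no live children. The number of live wires leaving layer $\ell$ is therefore at most

$$\sum_{s\le c}\binom Ls(M-1)^s\le(LM)^c=W.$$

Two distinct wires $(\ell,g,j)$ and $(\ell,g',j')$ enter the same gadget with probability $0$ if $j=j'$, and with probability $1/N$ otherwise. Summing over pairs and layers gives at most $LW^2/(2N)=1/200$. ∎

In a dispersed instance all unigram weights and signals of $w^*$ lie in $[0,1]$. The true wire leaving layer $\ell$ has signal $1-\ell\tau\ge7/8$. Every wire off the true path has signal at most $\kappa$.

**Lemma 3** (Optimality). *On a dispersed instance, $P(w)\ge P(w^*)+\frac12\|w-w^*\|^2$ for all $w$.*

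*Proof.* At $w^*$, a labeling with a closed cell has value at most $(hq+1)+1-(hq+2)=0$. All other labelings have value at most $0$ by the definition of $w^*$. So every loss vanishes at $w^*$.

For each unigram coordinate $e$, choose a labeling of value $0$ at $w^*$ whose center has score $-v_e$. Choose zero branches if $v_e^*=0$ or if $e$ is the source coordinate. The value of this labeling is an affine function

$$G_e(w)=\delta_e-v_e+\sum_{e'}A_{ee'}v_{e'}-\gamma_e\beta,$$

where $A\ge0$, the coordinates $e'$ lie in the preceding layer, and $0\le\gamma_e\le hq+2$. We count the source as layer $0$.

Each row of $A$ sums to at most $M$, and the row is zero if $v_e^*=0$. Moreover, the entries of a row at coordinates with $v^*_{e'}>0$ sum to at most $1$. Indeed, every wire that involves such a coordinate is live, and only one live wire enters the gadget.

Define, from the last layer backwards,

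$$\alpha_e=v_e^*+\sum_{e''}\alpha_{e''}A_{e''e}\ \ge0.$$

By induction, the $\alpha_e$ of the positive coordinates in any one layer sum to at most $\sum_ev_e^*\le d$. Those of all zero coordinates then sum to at most $M(L+1)d$. Hence $\sum_e\alpha_e\le C/(hq+2)$, and $\alpha_\circ=C-\sum_e\alpha_e\gamma_e$ lies in $[0,C]$.

Assign $\alpha_\circ$ to the anchor. The multipliers of each example sum to at most $C$, so

$$P(w)\ge\tfrac12\|w\|^2+\alpha_\circ(1-\beta)+\sum_e\alpha_eG_e(w).$$

The right side equals $P(w^*)$ at $w^*$. Its gradient vanishes there by the choice of the multipliers, and its Hessian is the identity. ∎

## Appendix B: Hardness of Following the Path

This appendix uses one property of the tables. Each cell in $R\times[k]$ has two public candidate features, according to whether it is open or closed, and all other features are public.

**Proposition 1.** *Fix the shifts, and draw the permutations and colors at random. An algorithm that uses $T$ rounds of budget $B$, or a sweeping algorithm that uses $T\lfloor B/6\rfloor$ passes, names the last wire with probability at most $1/8$.*

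We fix the algorithm's coins and first treat rounds. By (3) and (4), the number of tables times the number of rounds is $\exp(O(k^{0.4}\ln^2k))$. All union bounds below use this estimate.

### B.1 Reduction to Probes

We simulate the oracle in a game that reveals at least as much information. To *expose* a pair $(i,\pi(i))$ of a gadget is to reveal it, together with all colors in row $i$. Its row and column are then also called exposed.

A *probe* $(i,p,a)$, made in an unexposed row, reveals $\chi(i,p,a)$ and whether $\pi(i)_p=a$. It is a *hit* if equality holds. It *covers* the $M/k$ columns $j$ with $j_p=a$. After each probe we expose

1. its row, if it was a hit;
2. every row that has received at least $k/8$ probes;
3. every column that has been covered by at least $M/8$ probes.

A cell is *known* if it is public, has been probed, or lies in an exposed row. To answer a call (2), give each unknown cell the larger of its two possible objective values and select the best cell. If it is known, it is the correct answer. Otherwise probe it and repeat.

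Let $b=\lfloor k/36\rfloor$. The game *aborts* if a gadget is about to receive its $(b+1)$-st probe within one round, or if a gadget has accumulated at least $M/16$ hits. After an abort no more probes are made.

In each gadget, rules 2 and 3 each expose at most $8Tb/k\le M/180$ pairs. So at most $M/4$ pairs of a gadget are ever exposed.

**Lemma 4** (Posterior). *Given the transcript before any probe or at the end of any round, the gadgets are independent. Unrevealed colors are uniform and independent of the permutations. For an unexposed row $i$ and any column $j$,*

$$\Pr[\pi(i)=j\mid\text{transcript}]\le2/M.$$

*In particular, each probe is a hit with conditional probability at most $2/k$.*

*Proof.* Each revealed fact concerns one permutation or one color, which gives the independence claims. A permutation is uniform among those that contain the exposed pairs and avoid the pairs excluded by unsuccessful probes. By rules 2 and 3, each unexposed row or column contains fewer than $M/8$ excluded pairs.

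Take an admissible $\pi$ with $\pi(i)=j$. There are at least $3M/4-M/8-M/8=M/2$ unexposed rows $i'$, counting $i$ itself, for which neither $(i',j)$ nor $(i,\pi(i'))$ is excluded. Swapping the images of $i$ and $i'$ gives an admissible permutation, from which $(\pi,i')$ can be recovered. So at most a $2/M$ fraction of admissible permutations have $\pi(i)=j$. ∎

**Lemma 5.** *The game aborts with probability $o(1)$ as $k\to\infty$.*

*Proof.* By Lemma 4, a probed cell is open with probability at least $1/h$, and closed with probability at least $(1-2/k)(1-1/h)\ge1/(2h)$. If it takes the larger of its two values, the call ends. So each probe ends its call with conditional probability at least $1/(2h)$.

A gadget receives at most $qhB\le b/(4h)$ calls in a round. By the Chernoff bound, these calls need more than $b$ probes with probability at most $e^{-b/(16h)}=e^{-\Omega(k^{0.9})}$.

The number of hits in a gadget is dominated by a binomial variable of mean $2Tb/k\le M/720$. It reaches $M/16$ with probability at most $2^{-M/16}$. A union bound finishes the proof. ∎

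### B.2 An Entropy Bound

Fix a transcript. Let $\mu_\ell$ be the conditional law of $(g_\ell,i_\ell)$, and let $\nu_\ell$ be that of $(g_\ell,i_{\ell+1})$. Let $\sigma_{\ell,g}$ and $\theta_{\ell,g}$ be the sum and the maximum of $\mu_\ell(g,i)$ over unexposed rows $i$.

Thus $\theta_{\ell,g}$ is the best chance that work on one unexposed row of this gadget lies on the true path. The next lemma shows that a large $\theta$ forces the entropy of the path to grow.

**Lemma 6.** *Every unexposed column $j$ of gadget $(\ell,g)$ has $\nu_\ell(g,j)\le2\sigma_{\ell,g}/M$. Moreover,*

$$\sum_{\ell,g}\theta_{\ell,g}\le2\ln(NM)+\frac{4L}M\le5M.$$

*Proof.* Fix a gadget and drop its indices. The matrix $Q_{ij}=\Pr[\pi(i)=j\mid\text{transcript}]$ is doubly stochastic. The pair $(g_\ell,i_\ell)$ depends only on earlier layers, so Lemma 4 gives $\nu_j=\sum_i\mu_iQ_{ij}$. An unexposed column receives mass only from unexposed rows, which proves the first claim.

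This gadget's contribution to the entropy difference $H(\nu_\ell)-H(\mu_\ell)$ is

$$\sum_i\mu_i\ln\mu_i-\sum_j\nu_j\ln\nu_j=\sum_{i,j}Q_{ij}\Big(\mu_i\ln\frac{\mu_i}{\nu_j}-\mu_i+\nu_j\Big).$$

We use the standard inequalities

$$x\ln(x/y)-x+y\ \ge\ (\sqrt x-\sqrt y)^2\ \ge\ x/2-y.$$

All summands are nonnegative, so we may keep only the unexposed row with $\mu_i=\theta$. That row of $Q$ is supported on unexposed columns. The contribution is therefore at least $\theta/2-2\sigma/M$.

The wiring is a bijection, so $H(\mu_{\ell+1})=H(\nu_\ell)$. The contributions of all gadgets telescope to at most $\ln(NM)$. Finally, $\sum_{\ell,g}\sigma_{\ell,g}\le L=M^2$, and $\ln(NM)\le M/2$ by (3) and (4). ∎

### B.3 Proof of Proposition 1

Call $(i_\ell,i_{\ell+1})$ in gadget $(\ell,g_\ell)$ the *true pair* of layer $\ell$. Let $Z$ be the number of true pairs exposed at the end of the game. Let $Y$ count the probes made in the row of a true pair. Let $Y'$ count the probes that cover the column of a true pair that is still unexposed.

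Given the past, whether a probe lies in a true row depends only on earlier layers, so it is independent of whether the probe hits. Rule 1 thus exposes at most $(2/k)\mathbb EY$ true pairs in expectation. Rules 2 and 3 expose at most $8Y/k$ and $8Y'/M$ true pairs. Hence

$$\mathbb EZ\le\frac{10}k\,\mathbb EY+\frac8M\,\mathbb EY'.\tag{6}$$

Probes made in the round in which their true pair becomes exposed contribute at most $bZ$ to each of $Y$ and $Y'$. For the other probes, fix a round and condition on the transcript at its end. This determines the probes of that round, of which there are at most $b$ per gadget. By Lemma 6, their expected contributions to $Y$ and to $Y'$ are at most

$$b\sum_{\ell,g}\theta_{\ell,g}\le5bM\qquad\text{and}\qquad b\cdot\frac Mk\sum_{\ell,g}\frac{2\sigma_{\ell,g}}M\le\frac{2bM^2}k .$$

Sum over the $T$ rounds and substitute in (6). Since $M\ge k$ and $b\le k/36$,

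$$\mathbb EZ\le\frac{66bMT}k+\frac{18b}k\,\mathbb EZ\le\frac{11}6MT+\frac12\mathbb EZ .$$

So $\mathbb EZ\le\frac{11}3MT\le L/10$, and $\Pr[Z=L]\le1/10$.

Now suppose $Z<L$. Following exposed pairs from the source, the transcript determines the first layer $\ell$ whose true pair is unexposed, and it determines $(g_\ell,i_\ell)$. By Lemma 4, every atom of $\nu_\ell$ is at most $2/M$. Doubly stochastic maps and bijections do not increase the largest atom, so the same holds for $\nu_L$. With Lemma 5, the algorithm names the last wire with probability at most $1/10+2/M+o(1)$.

For a sweeping algorithm, group the passes into $T$ blocks of $\lfloor B/6\rfloor$. For passes of the first kind, each block is a round of budget $B$. Under uniform sampling, a given table is drawn more than $B$ times in a given block with probability at most $2^{-B}$, and $B=\Omega(k^{0.8})$. Stopping the algorithm when this happens changes its success probability by $o(1)$. In every case the total is at most $1/8$ for large $k$. ∎

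By Lemma 2, the success probability conditioned on dispersal is below $1/7$. So each such algorithm has a dispersed instance on which it names the last wire with probability below $1/7$. Note also that $T\lfloor B/6\rfloor=\Omega(K^r/(rh^2))$ under (3).

## Appendix C: Proofs of the Theorems

### C.1 Proof of Theorem 1

Nonemptiness is Lemma 2, the size bounds follow from (4), and $w^*$ is the minimizer by Lemma 3.

**Upper bounds.** Set $\beta=v_0=1$ and process the layers in order. A gadget with no incoming signal above $\tau$ has zero weights. Otherwise, its live row $i$ and signal $u>\tau$ are known from the preceding layer.

Call the structured oracle on example $(\ell,g,p)$, with the weights of layer $\ell$ still zero. By Lemma 1, the largest value is $u-\tau$, and it is attained only with center $\pi(i)_p$. This determines the weights of the example. With FMOs, read the $k$ cells $(i,a)$, $a\in[k]$, of each table instead.

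**Lower bounds.** By Lemma 3 it suffices to treat the distance criterion. Suppose $\frac12\|\hat w-w^*\|^2\le\epsilon$. Then any difference of two coordinates of $\hat w$ is within $2\sqrt\epsilon=2/(5r)$ of its value at $w^*$.

In a gadget of the true path, for each $p$, Lemma 1 shows that the weight of the correct digit exceeds the weights of the other digits by

$$(1-\kappa')(1-\ell\tau)\ge\frac7{16q}>\frac2{5r}.$$

Starting from the source and always choosing the largest weights of $\hat w$ therefore recovers the true path. Proposition 1 now gives (b) and (c). ∎

Corollary 1 follows because $\log(ndC/\epsilon)=O(\log^2K)$ when $r=h=2$ and $\epsilon=1/100$.

### C.2 Proof of Theorem 2

**The model.** Take a dispersed network with $q=1$. Each gadget has a center $a$ and branch variables $y^1,\dots,y^h$. There are three kinds of factor, each with costs in $\{0,1\}$.

- A table factor on $(y^t,a)$ costs $0$ exactly on $(0,0)$ and on the open cells with $y^t\ge1$.
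- For each wire $(\ell,g,j)$ with $\ell<L$, a public factor links the center $a$ of $(\ell,g)$ to each branch variable $y$ of the gadget that the wire enters. It costs $0$ exactly when $a=j\Leftrightarrow y=j$.
- A unigram factor on each branch variable of layer $1$ costs $0$ exactly on label $1$ in gadget $(1,0)$, and exactly on label $0$ in the other gadgets.

By induction on the layers, the local polytope has exactly one point of cost $0$. It labels the gadgets of the true path by their true pairs, and all other gadgets by zeros. Reading the true rows in order finds it.

**Part (a).** Consider a point of the local polytope with cost at most $1/40$. For a wire $e=(\ell,g,j)$, let $p_e$ be the marginal probability that the center of $(\ell,g)$ equals $j$, and let $u_e$ be the signal of $e$ under $w^*$. Summing over the wires that leave layer $\ell$, put

$$m_\ell=\sum_ep_e,\qquad U_\ell=\sum_ep_eu_e,\qquad m_0=U_0=1.$$

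Each gadget is a tree, so its local marginals extend to a joint distribution. Let $J$ be the total table cost of a labeling of the gadget, and set $v^*(0)=x(0)=0$. With all signals evaluated at $w^*$, every labeling satisfies

$$\mathbf 1[a\ne0]\le\mathbf 1[y^1\ne0]+J,\qquad v^*(a)\ge\frac1h\sum_tx(y^t)-\tau\mathbf 1[a\ne0]-J.\tag{7}$$

For $J=0$, the second inequality follows from the definition of $w^*$. For $J\ge1$, it holds because signals lie in $[0,1]$.

If wire $e$ enters a gadget at row $j$, then $|\Pr[y^t=j]-p_e|$ is at most the expected cost of the corresponding link. In layer $1$, the $\ell_1$ distance of a branch marginal from its prescribed point mass is twice its unigram cost.

Let $\delta_\ell$ be the expected cost of the tables of layer $\ell$ and of the links or unigram factors entering it. Taking expectations in (7) and summing over gadgets gives

$$m_\ell\le m_{\ell-1}+2\delta_\ell,\qquad U_\ell\ge U_{\ell-1}-\tau m_\ell-2\delta_\ell .$$

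Since $\sum_\ell\delta_\ell\le1/40$, we get $m_\ell\le1.05$ for all $\ell$, and $U_L\ge0.95-1.05/8>0.81$.

Let $p^\star$ be the marginal of the last wire. All other wires leaving layer $L$ have signal at most $1/2$, so $U_L\le p^\star+(m_L-p^\star)/2$. Hence $p^\star\ge2U_L-m_L>0.57>m_L/2$. The last wire is therefore the one with the largest marginal in layer $L$, and Proposition 1 applies.

**Part (b).** Number the wires leaving layer $L$ in binary, and choose one bit position. Add a unigram cost $1$ on every center label of layer $L$ whose wire has that bit set. Let $\lambda$ be the new LP optimum. If the last wire has bit $0$, then $\lambda=0$. Otherwise $\lambda\in[1/40,1]$, by the argument for part (a).

Let the model now have $F$ factors and $V$ variables. Give every variable a new label $\bot$, and let every cell containing $\bot$ cost $1$. On one variable, add $F+1$ unigram factors that cost $0$ on $\bot$ and $1$ elsewhere. The training problem has ground truth $(\bot,\dots,\bot)$ and one weight $w$, and each score is $-w$ times the cost.

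Let $0\le w\le1/(F+1)$. Replacing $\bot$ by $0$ preserves local consistency and does not increase the cost of any original factor. The gain in Hamming loss pays for the $F+1$ new factors. So the relaxed loss is attained without $\bot$, and it equals

$$V-w(\lambda+F+1)+wF=V-w(1+\lambda).$$

Take $C=1/(4(F+1))$. The point $w=C(1+\lambda)$ is stationary and lies inside this interval, so it minimizes (1). A solution with suboptimality $\epsilon=C^2/20000$ is within $C/100$ of it, and therefore reveals the chosen bit.

There are $O(\log(NM))=O(\log^2K)$ bit positions. Run the training algorithm $O(\log K)$ times for each position and take majorities. These $O(\log^3K)$ runs name the last wire with probability at least $2/3$. By Proposition 1 they use $\Omega(K^2/h^2)$ passes in total, which proves the claim. ∎
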